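# Inconsistent local minima in nonparametric frontier estimation from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarz, Van Bellegem and Florens (2010) estimate the distribution of a nonnegative input, observed with normal error of unknown variance, by minimizing a nonconvex contrast over $k_n$ support points and a noise level. They prove that global minimizers are consistent, and compute the estimator by local search. We determine how far their theorem extends to local minimizers. When the input has a density, a sequence of local minimizers is consistent if and only if its noise level stays away from zero and infinity and its number of distinct support points in some bounded interval diverges. Our main result is that inconsistent sequences exist generically. For every noise variance, every weight function and every integer $r$, there is an $L^1$-open and dense set of input densities for which, almost surely for large $n$, at least a constant times $k_n^r$ local minimizers overestimate the noise level by a fixed amount. This holds for every divergent $k_n$, and the robust $m$-frontier computed from these minimizers tends to zero as $m\to\infty$. For suitable densities, their noise level converges to any prescribed value above the true one.

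**Keywords:** Production frontier, deconvolution, unknown noise variance, minimum distance, local minima

## 1 Introduction

Efficiency analysis compares a production unit with the smallest input that could have produced its output. For a scalar input $X\geqslant0$ and an output $Y$, this frontier $\varphi(y)$ is the left endpoint of the distribution of $X$ given $Y\geqslant y$. Cazals, Florens and Simar (2002) approximate it by the $m$-frontier $\int_0^\infty\{S_{X|Y\geqslant y}(u)\}^m\,du$, where $S$ denotes a survival function. When the input is measured with error, this survival function has to be recovered by deconvolution.

Schwarz, Van Bellegem and Florens (2010), hereafter SVF, consider $n$ independent observations of

$$Z=X+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),$$

where $\varepsilon$ is independent of $X$. Both $\sigma>0$ and the distribution $P$ of $X$ on $[0,\infty)$ are unknown. Write $\phi_\zeta$ for the $N(0,\zeta^2)$ density, $S^Z=\phi_\sigma\star S_P$ for the survival function of $Z$, and $\hat S^Z_n$ for its empirical version. Given a strictly positive probability density $h$, SVF use the contrast

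$$\gamma(S,\zeta;T)=\int|(\phi_\zeta\star S)(t)-T(t)|\,h(t)\,dt,$$

with $\phi_0\star S=S$. For $\delta\in\mathbb R^k$, let $P_\delta$ put mass $1/k$ on each coordinate of $\delta$, and let $S_\delta(t)=P_\delta((t,\infty))$. Their estimator minimizes

$$\gamma_n(\delta,\zeta):=\gamma(S_\delta,\zeta;\hat S^Z_n)\quad\text{over}\quad\Theta_n:=\{0\leqslant\delta_1\leqslant\dots\leqslant\delta_{k_n}\leqslant D_n\}\times[0,D_n],\tag{1.1}$$

where $k_n$ and $D_n$ are arbitrary sequences tending to infinity. Call a sequence $(\delta(n),\zeta_n)$ *consistent* if $P_{\delta(n)}\to P$ weakly and $\zeta_n\to\sigma$. Theorem 3.2 of SVF states that global minimizers are almost surely consistent.

Problem (1.1) is not convex. SVF solve it with local routines and report that the outcome depends strongly on the starting values. One would therefore like to replace "global" by "local" in their theorem. This is plausible, because the contrast is convex in $S$ and the number of support points grows without bound.

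In this article we show that this improvement is false for a generic input density, whatever $\sigma$, $h$, $k_n$ and $D_n$ are. For each $r$, an $L^1$-open and dense set of densities yields at least a constant times $k_n^r$ local minimizers that stay away from the truth. Each of them is optimal on a neighbourhood whose radius does not shrink with $n$. They arise from the interaction of the unknown variance with the constraint $\delta_j\geqslant0$, which is the constraint that identifies the model. We also prove the improvement that does hold: for inputs with a density, a necessary and sufficient condition for a sequence of local minimizers to be consistent.

The results are asymptotic, and the constants given by the construction are very small. They do not decide the case of a prescribed density, such as those simulated by SVF, nor how often a given algorithm stops at a bad point.

Section 2 reviews related work. Section 3 states the results on local minimizers and explains the mechanism. Section 4 draws the consequences for the frontier, and Section 5 lists open questions. The proofs are in the appendix.

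## 2 Local optima in the estimation of normal mixtures

The model is identified by a theorem of Schwarz and Van Bellegem (2010). If each of $P^1,P^2$ gives zero mass to some Borel set of positive Lebesgue measure, and $\sigma_1,\sigma_2>0$, then

$$\phi_{\sigma_1}\star P^1=\phi_{\sigma_2}\star P^2\quad\text{implies}\quad P^1=P^2\text{ and }\sigma_1=\sigma_2.\tag{2.1}$$

Later work on noisy frontiers has proposed other estimators and derived their rates (Kneip, Simar, & Van Keilegom, 2015; Daouia, Florens, & Simar, 2020). Three lines of research bear on local optima.

A first line constructs bad optima of the mixture likelihood. For each $k\geqslant3$, Jin, Zhang, Balakrishnan, Wainwright and Jordan (2016) give a well separated, equally weighted mixture of $k$ normal distributions whose population likelihood has a bad local maximum. Chen, Song, Xi and Zhang (2020) study the structure of such maxima. Améndola, Drton and Sturmfels (2015) design samples with arbitrarily many critical points. Wang et al. (2026) give three-point samples on which a particle algorithm can reach a suboptimal limit even with very many particles. These constructions use specially chosen parameters or samples.

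A second line looks for formulations without bad optima. Kolouri, Rohde and Hoffmann (2018) observe numerically that Wasserstein distances behave better than the likelihood. This is relevant here, since $\gamma$ with $h\equiv1$ is the Wasserstein distance of order one. For univariate mixtures with free weights and fixed variance, recent positive results cover kernel distances (Logarajah, Knoblauch, & Sharrock, 2026) and the likelihood ("Global convergence of EM", 2026).

A third line comes from parametric stochastic frontiers. Waldman (1982) shows that, when the least squares residuals have the wrong skewness, the likelihood has a local maximum that attributes all dispersion to noise. Our minimizers also mistake inefficiency for noise. Waldman's event, however, has vanishing probability in a correctly specified model with positive inefficiency, whereas ours occurs for all large $n$.

We know of no earlier result that gives inconsistent local minima of a deconvolution criterion for an open and dense set of true densities and every divergent number of components.

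## 3 Local minimizers of the contrast

Throughout, $\sigma>0$, $h$ is any strictly positive probability density, and $k_n,D_n\to\infty$. Local minimizers are taken relative to $\Theta_n$.

### 3.1 A characterization of consistency

**Theorem 3.1.** *Let $P$ be any distribution on $[0,\infty)$. Almost surely, every sequence $(\delta(n),\zeta_n)$ of local minimizers of $\gamma_n$ with the following two properties is consistent:*

*(a) $0<\liminf\zeta_n\leqslant\limsup\zeta_n<\infty$;*

*(b) for some $B<\infty$, the number of distinct coordinates of $\delta(n)$ in $[0,B]$ tends to infinity.*

*If $P$ has a density, (a) and (b) are also necessary for consistency.*

Both conditions involve only the output of the algorithm. The lower bound in (a) cannot be removed, because ignoring the noise can be locally optimal.

**Proposition 3.2.** *Let $h$ be continuous and $k_n=n$. Almost surely on the event $0<\max_iZ_i\leqslant D_n$, the point given by $\delta_j=\max(Z_{(j)},0)$ and $\zeta=0$ is a local minimizer of $\gamma_n$.*

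The rule $k=10n^{1/2}$ of SVF gives $k=n$ at their smallest sample size, $n=100$.

### 3.2 Inconsistent local minimizers

The main question is whether (b) can fail for local minimizers. For $a\geqslant0$, let $\mathcal F_a$ be the set of probability densities that vanish on $(-\infty,a)$, with the $L^1$ distance. We identify a density with its distribution, and write $\varphi_P$ for the left endpoint of the support of $P$.

**Theorem 3.3.** *For all $\sigma$, $h$, $a\geqslant0$ and integers $r\geqslant1$, there is a weakly open set $\mathcal U_r$ of distributions on $[0,\infty)$ such that $\mathcal U_r\cap\mathcal F_a$ is open and dense in $\mathcal F_a$ and the following holds. For each $P\in\mathcal U_r$ there is $c>0$, not depending on $(k_n)$ or $(D_n)$, such that almost surely, for all large $n$, the contrast $\gamma_n$ has at least $c\,k_n^r$ local minimizers $(\delta,\zeta)$ for which*

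*(i) $\zeta\geqslant\sigma+c$;*

*(ii) at least $ck_n$ coordinates of $\delta$, but not all, are zero, and the others lie in $[\varphi_P+c,\,1/c]$;*

*(iii) no point of $\Theta_n$ within distance $c$ in the maximum norm has a smaller contrast.*

An open and dense set meets every dense set. Hence $\mathcal U_r$ contains smooth compactly supported densities, as well as densities with a jump at the frontier.

**Corollary 3.4.** *For all densities in a dense $G_\delta$ subset of $\mathcal F_a$, we have $\varphi_P=a$, and the number of local minimizers of $\gamma_n$ with $\zeta>\sigma$ almost surely grows faster than every power of $k_n$.*

The bias in (i) may be small. The next result shows that it can also be arbitrarily large, and that no fixed number of distinct coordinates can replace condition (b).

**Theorem 3.5.** *For all $\sigma$, $h$, $a\geqslant0$, $r\geqslant1$ and $\bar\sigma>\sigma$, there is a density in $\mathcal F_a$ with left endpoint $a$ for which, almost surely, some sequence of local minimizers satisfies $\zeta_n\to\bar\sigma$ and $P_{\delta(n)}\to Q$ weakly. Here $Q$ is a fixed distribution with exactly $r+1$ support points.*

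### 3.3 The mechanism

Let $\Phi$ be the standard normal distribution function. For a measurable function $s$ with $|s|\leqslant1$, put

$$V_s(x,\zeta)=\int\Phi\Big(\frac{x-t}{\zeta}\Big)s(t)h(t)\,dt,\qquad\zeta>0.$$

This plays the role of the gradient function of Lindsay (1983). Primes denote derivatives in $x$, so that $V_s'=\phi_\zeta\star(sh)$. For every distribution $Q$,

$$\gamma(S_Q,\zeta;T)\geqslant\int V_s(x,\zeta)\,Q(dx)-\int sTh,\tag{3.1}$$

with equality when $s$ is the sign of $\phi_\zeta\star S_Q-T$. Moreover, $V_s$ solves the heat equation

$$\partial V_s/\partial(\zeta^2)=\tfrac12V_s''.\tag{3.2}$$

**Definition 3.6.** Let $Q$ have positive masses $p_0,\dots,p_r$ at $0=x_0<x_1<\dots<x_r$, and let $\bar\sigma>0$. The pair $(Q,\bar\sigma)$ is a *trap of order $r$* for $P$ if the residual $R=\phi_{\bar\sigma}\star S_Q-S^Z$ is not identically zero and $s=\operatorname{sign}R$ satisfies:

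- (T1) $V_s'(0,\bar\sigma)>0$;
- (T2) the function $(y_1,\dots,y_r,\zeta)\mapsto p_0V_s(0,\zeta)+\sum_{i\geqslant1}p_iV_s(y_i,\zeta)$ has zero gradient and positive definite Hessian at $(x_1,\dots,x_r,\bar\sigma)$.

Near a trap, the coordinates of $\delta$ form $r+1$ clusters, and small moves cannot transfer mass between them. Every allocation of the $k_n$ coordinates in proportions close to $(p_i)$ then produces its own local minimizer. This accounts for the factor $k_n^r$.

The atom at zero is essential. By (3.2), condition (T2) requires $\sum_{i\geqslant0}p_iV_s''(x_i,\bar\sigma)=0$, while all terms with $i\geqslant1$ are positive. Only an atom held in place by the constraint can supply the negative term.

A wrong noise level is essential too. Convolution with a normal density does not increase the number of sign changes of a function, and it preserves the order of the signs when that number is unchanged (Karlin, 1968, Chapter 5). The function $S_Q-S_P$ vanishes on $(-\infty,0)$, is nondecreasing between the $x_i$, and is nonpositive beyond $x_r$. Its signs are thus a subsequence of $-,+,\dots,-$, with $2r+1$ symbols. If $\bar\sigma=\sigma$, the same is true of $R$ and then of $V_s'$. But (T1) and (T2) force $V_s'$ to take the $2r+1$ signs $+,-,\dots,+$. So there is no trap with $\bar\sigma=\sigma$.

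We construct traps backwards. We choose $Q$ and $\bar\sigma^2=\sigma^2+\tau^2$, find a sign function satisfying (T1) and (T2), and then modify the density $\phi_\tau\star Q$ so that it belongs to $\mathcal F_a$ and leaves a residual with exactly that sign. Choosing the target so that a given point is locally optimal is a device also used for neural networks by Ding, Li and Sun (2022). The difficulty here is that the target must come from a nonnegative density, with the prescribed support, close to a given one.

## 4 The robust m-frontier at a local minimizer

Suppose now that independent pairs $(Z_i,Y_i)$ are observed, with $\varepsilon$ independent of $(X,Y)$. Fix $y$ with $\mathbb P(Y\geqslant y)>0$. SVF replace $\hat S_n^Z$ in (1.1) by the empirical survival function of the $Z_i$ with $Y_i\geqslant y$, and estimate $\varphi(y)$ by

$$\hat\varphi_m(\delta)=\int_0^\infty\{S_\delta(u)\}^m\,du.$$

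Let $\delta^+$ denote $\delta$ with its zero coordinates deleted.

**Proposition 4.1.** *Let $a>0$, and let the distribution of $X$ given $Y\geqslant y$ belong to $\mathcal U_r\cap\mathcal F_a$, so that $\varphi(y)\geqslant a$. There is $c>0$ such that almost surely, for all large $n$, at least $c\,k_n^r$ local minimizers satisfy*

$$\hat\varphi_m(\delta)\leqslant(1-c)^m/c\qquad\text{and}\qquad\hat\varphi_m(\delta^+)\geqslant\varphi(y)+c\qquad\text{for all }m\geqslant1.$$

At these minimizers the estimated frontier tends to zero for every divergent sequence $m_n$. Deleting the zeros does not repair it. The vector $\delta^+$ satisfies the condition $\{S_{\delta^+}(\varphi(y))\}^{m_n}\to1$ of SVF's Proposition 4.1, and yet the frontier is overestimated.

## 5 Conclusion and further research

For inputs with a density, the consistency theorem of SVF extends exactly to those local minimizers whose noise level does not degenerate and whose number of distinct support points in a bounded interval diverges. It does not extend to all local minimizers, and no choice of the weight or of the sieve changes this. The obstacle concerns this criterion and is not a computational hardness result. For finite mixtures with unknown variance, for example, moment methods avoid local search (Wu & Yang, 2020).

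We do not know whether the designs simulated by SVF have traps, or whether any density is free of them. Our construction gives only $\bar\sigma>\sigma$, and leaves open the existence of traps with $0<\bar\sigma<\sigma$. It would also be useful to know whether some simple initialization avoids all traps.

## A Proofs

The contrast is symmetric in the coordinates of $\delta$, and sorting does not increase distances in the maximum norm. We may therefore ignore the ordering constraint.

Let $\zeta>0$, $R=\phi_\zeta\star S_\delta-T$ and $s=\operatorname{sign}R$, with $\operatorname{sign}0=0$. By dominated convergence, the one-sided derivative of the contrast when $\delta_j$ moves to the right ($+$) or to the left ($-$) is

$$\frac1k\Big\{\pm V_s'(\delta_j,\zeta)+\int_{\{R=0\}}\phi_\zeta(t-\delta_j)h(t)\,dt\Big\}.\tag{A.1}$$

In the asymptotic statements we work on the almost sure event $\|\hat S^Z_n-S^Z\|_\infty\to0$.

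### A.1 Proofs of Theorem 3.1 and Proposition 3.2

The first proof counts support points as zeros of an entire function, as Polyanskiy and Wu (2020) do for the nonparametric maximum likelihood estimator.

**Proof of Theorem 3.1.** Assume (a) and (b). Put $R_n=\phi_{\zeta_n}\star S_{\delta(n)}-\hat S_n^Z$ and $s_n=\operatorname{sign}R_n$. For large $n$, $R_n$ is the difference of a strictly decreasing function and a step function, so $R_n\neq0$ almost everywhere. By (A.1), once $D_n>B$, every coordinate in $(0,B]$ is a zero of $G_n=\phi_{\zeta_n}\star(s_nh)$.

Every subsequence has a further subsequence along which $\zeta_n\to\zeta\in(0,\infty)$, $s_n\to s$ in the weak-$*$ topology of $L^\infty$, and $P_{\delta(n)}\to Q$ weakly on the compact space $[0,\infty]$. The $G_n$ are entire and locally uniformly bounded on $\mathbb C$. They converge pointwise, and hence locally uniformly, to $G=\phi_\zeta\star(sh)$. Their number of zeros in $[0,B]$ diverges, so $G\equiv0$ by Hurwitz's theorem. Taking Fourier transforms gives $s=0$ almost everywhere.

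The functions $R_n$ converge pointwise and boundedly to the continuous function

$$R(t)=\int_{[0,\infty]}\Phi\Big(\frac{x-t}\zeta\Big)Q(dx)-S^Z(t).$$

Therefore

$$\int|R|h=\lim\int s_nR_nh=\int sRh=0,$$

and $R\equiv0$. Letting $t\to\infty$ shows that $Q$ has no mass at infinity. By (2.1), $Q=P$ and $\zeta=\sigma$. This proves consistency.

Conversely, consistency implies (a). If $P$ has a density, choose $B$ with $P((0,B))>0$. Then $(0,B)$ contains arbitrarily many disjoint open intervals of positive probability. Each contains a coordinate of $\delta(n)$ for large $n$, which gives (b). □

**Proof of Proposition 3.2.** Almost surely the observations are distinct and nonzero. Choose small disjoint intervals centred at $0$ and at the positive observations, containing no other observation. Let $(\delta',\zeta)\in\Theta_n$ be close to $(\delta,0)$, with $\zeta>0$. Up to an error $o(\zeta)$, uniform in $\delta'$, moving and smoothing a coordinate changes the contrast only on its own interval.

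On the interval around $0$, the empirical distribution function is a constant $w$. Since $\delta'_j\geqslant0$, the coordinates in this interval contribute at most $w\Phi(t/\zeta)$ to the fitted distribution function. The absolute residual thus changes from $w\mathbb 1(t<0)$ to at least $w\Phi(-t/\zeta)$. By symmetry and the continuity of $h$, the contrast decreases there by at most $o(\zeta)$.

On the interval around a positive observation, the absolute residual changes from $0$ to at least $n^{-1}\Phi(-|t-\delta_j'|/\zeta)$. This increases the contrast by at least a positive constant times $\zeta$. The total change is therefore positive for small $\zeta>0$. For $\zeta=0$, the absolute residual does not decrease anywhere. □

### A.2 Construction of traps

We use two classical facts (Pólya & Szegő, 1976, Part V; Karlin, 1968). First, a nonzero function $\sum_i\pi_i(z)e^{\lambda_iz}$, with distinct real $\lambda_i$ and real polynomials $\pi_i$, has at most $\sum_i(\deg\pi_i+1)-1$ real zeros, counted with multiplicity. Second, $\det[\phi(t_i-\xi_j)]>0$ for strictly increasing $(t_i)$ and $(\xi_j)$, where $\phi=\phi_1$.

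**Lemma A.1.** *Let $\xi_0<\dots<\xi_M$, and let $q(z)=\sum_{j=0}^Ma_je^{\xi_jz}\not\equiv0$ have $M\geqslant1$ zeros in $[-L,\infty)$, counted with multiplicity. Then $q$ has no further real zero, $a_0\ne0$, and*

$$|a_j|\leqslant|a_0|\,e^{L(\xi_j-\xi_0)}\prod_{i\ne0,j}\frac{\xi_i-\xi_0}{|\xi_i-\xi_j|},\qquad j=1,\dots,M.$$

*Proof.* The first two claims follow from the bound on the number of zeros. By Rolle's theorem, applying $d/dz-\xi_i$ reduces the number of zeros in $[-L,\infty)$ by at most one. Apply these operators for the $M-1$ indices $i\neq0,j$. We obtain some $z\geqslant-L$ with

$$a_0e^{\xi_0z}\prod_{i\ne0,j}(\xi_0-\xi_i)+a_je^{\xi_jz}\prod_{i\ne0,j}(\xi_j-\xi_i)=0,$$

and the inequality follows. □

Fix $\beta>0$ such that $E=\{t\in[0,1]:h(t)\geqslant\beta\}$ has Lebesgue measure at least $1/2$. The next lemma provides the sign function. Its first step is an inequality of Turán–Remez type (cf. Nazarov, 1994), and its second is the duality argument of the Markov moment problem (Krein & Nudelman, 1977). It matters that $L$ does not depend on the positions or masses of $Q$.

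**Lemma A.2.** *Let $Q$ have positive masses $p_0,\dots,p_r$ at $0=x_0<\dots<x_r$. Let $\bar\sigma>0$ and $N=4(r+1)$, and let $L>0$ satisfy*

$$\sup_{t\geqslant L}\{8N(1+t)\}^N\phi_{\bar\sigma}(t)<\beta\,\phi_{\bar\sigma}(1).\tag{A.2}$$

*There are points $-L\leqslant t_1<\dots<t_M$, with $1\leqslant M\leqslant N$, such that (T1) and (T2) hold for the $\pm1$-valued function $s$ that equals $-1$ on $(-\infty,t_1)$ and changes sign exactly at these points.*

*Proof.* Let $W$ be the space with basis

$$e_{i,\nu}(t)=\partial_x^\nu\phi_{\bar\sigma}(t-x)\big|_{x=x_i},\qquad 0\leqslant i\leqslant r,\quad0\leqslant\nu\leqslant3.$$

Its elements are the functions $e=\phi_{\bar\sigma}\psi$ with $\psi(t)=\sum_i\pi_i(t)e^{\lambda_it}$, where $\lambda_i=x_i/\bar\sigma^2\geqslant0$ and $\deg\pi_i\leqslant3$.

*Step 1.* We show that

$$\int_{-\infty}^{-L}|e|h<\int_{-L}^\infty|e|h\qquad\text{for all }e\in W\setminus\{0\}.\tag{A.3}$$

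Let $I=\int_E|\psi|>0$. By Markov's inequality, $\{t\in E:|\psi(t)|\leqslant4I\}$ has measure at least $1/4$. It therefore contains points $\xi_1<\dots<\xi_N$ that are at least $1/(8N)$ apart.

Fix $\xi_0=t<0$. By counting dimensions, some nonzero $q(z)=\sum_{j=0}^Na_je^{\xi_jz}$ has a fourfold zero at each $\lambda_i$. These equations say that $\sum_ja_j\xi_j^\nu e^{\lambda_i\xi_j}=0$ for $\nu\leqslant3$, so $\sum_ja_j\psi(\xi_j)=0$. The zeros $\lambda_i$ are nonnegative, and Lemma A.1 gives

$$|\psi(t)|\leqslant4IN\{8N(1+|t|)\}^{N-1}\leqslant I\{8N(1+|t|)\}^N.$$

By (A.2) and $\int h=1$, the left side of (A.3) is less than $I\beta\phi_{\bar\sigma}(1)$. This is at most $\int_E|e|h$, which proves (A.3).

*Step 2.* Define a linear form $\Lambda$ on $W$ by

$$\big(\Lambda e_{i,0},\dots,\Lambda e_{i,3}\big)=\begin{cases}(1,\;p_0-1,\;0,\;1),&i=0,\\(0,\;p_0,\;0,\;1),&i\geqslant1.\end{cases}$$

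The functional

$$H(e)=\int_{-L}^\infty|e|h-\int_{-\infty}^{-L}eh$$

is continuous and positively homogeneous. By (A.3), it is positive on $W\setminus\{0\}$. It therefore attains a minimum $\kappa>0$ on $\{\Lambda=1\}$, at some $e^*$.

Put $s=-1$ on $(-\infty,-L)$ and $s=\operatorname{sign}e^*$ elsewhere. Since $e^*$ has at most $N-1$ real zeros, $s$ has at most $N$ sign changes, all in $[-L,\infty)$. For the same reason $H$ is differentiable at $e^*$, with derivative $e\mapsto\int seh$. This derivative is a multiple of $\Lambda$, and evaluation at $e^*$ shows that the multiple is $\kappa$. Hence

$$V_s^{(\nu+1)}(x_i,\bar\sigma)=\int se_{i,\nu}h=\kappa\,\Lambda e_{i,\nu}.$$

In particular $V_s'(0,\bar\sigma)=\kappa>0$. This is (T1), and it shows that $s$ changes sign at least once.

To check (T2), use the variables $(y_1,\dots,y_r,\zeta^2)$ and (3.2). The derivatives in $y_i$ vanish. The derivative in $\zeta^2$ is

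$$\tfrac12\sum_{i\geqslant0}p_iV_s''(x_i,\bar\sigma)=\tfrac\kappa2\{p_0(p_0-1)+(1-p_0)p_0\}=0.$$

The Hessian is $\kappa\operatorname{diag}(p_0p_1,\dots,p_0p_r,1/4)$. At a critical point, positive definiteness is unaffected by returning from $\zeta^2$ to $\zeta$. □

We now realize this sign function by an input density.

**Lemma A.3.** *Let $\sigma=1$ and $\bar\sigma^2=1+\tau^2$ with $\tau>0$. Let $Q,N,L$ be as in Lemma A.2, and let $J=[b-\ell,b]$ with $\ell>0$ and $b-\ell>a\geqslant0$. Put*

$$g=\phi_\tau\star Q,\qquad\eta=\int_{-\infty}^ag,\qquad K=4\Big(\frac{2N}\ell\Big)^{N+2}\frac{(b+L+\sqrt N)^N}{\phi(b+L)}.$$

*If $\eta K\leqslant\min_Jg$, then $(Q,\bar\sigma)$ is a trap for some $f\in\mathcal F_a$ with left endpoint $a$ and $\|f-g\|_1\leqslant2\eta+\ell\eta K$.*

*Proof.* Let $f_0$ be obtained from $g$ by removing the mass below $a$ and spreading it uniformly on $[a,b-\ell]$. The function $u(x)=\int_{-\infty}^x(g-f_0)$ satisfies $0<u\leqslant\eta$ on $(-\infty,b-\ell)$ and vanishes elsewhere. We take $f=f_0+v'$, where $v$ is a Lipschitz function supported in $J$. The residual is then

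$$R=\phi\star(S_g-S_f)=\phi\star(v-u).$$

It suffices to find $v$ with $\|v'\|_\infty\leqslant\eta K$ for which $R$ has the sign $s$ of Lemma A.2. Indeed, $f$ is then a probability density with all the stated properties.

Let $\theta=\ell/(2N)$. For $j=1,\dots,M$, let $\omega_j$ be the symmetric triangular probability density on

$$J_j=[\,b-\ell+(2j-1)\theta,\;b-\ell+2j\theta\,].$$

These intervals lie in $J$ and are at least $\theta$ apart, and $\|\omega_j'\|_\infty=4/\theta^2$.

For $\xi_0<b-\ell$ and $\xi_j\in J_j$, consider the matrix $[\phi(t_i-\xi_l)]$ with $1\leqslant i\leqslant M$ and $0\leqslant l\leqslant M$. Let $A_j(\xi)>0$ be its minor without column $j$, which does not depend on $\xi_j$. The function

$$q_\xi(t)=\sum_{j=0}^M(-1)^{j+1}A_j(\xi)\,\phi(t-\xi_j)$$

vanishes at each $t_i$, where it is the expansion of a determinant with two equal rows. Moreover, $q_\xi/\phi$ is an exponential sum with exponents $\xi_j$ and coefficients $(-1)^{j+1}A_je^{-\xi_j^2/2}$. By Lemma A.1, the $t_i$ are its only zeros and they are simple. It is negative near $-\infty$, so it has the sign $s$. The same lemma gives

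$$\frac{A_j(\xi)}{A_0(\xi)}\leqslant\frac{\phi(L+\xi_0)}{\phi(L+\xi_j)}\prod_{i\neq0,j}\frac{\xi_i-\xi_0}{|\xi_i-\xi_j|}\leqslant\frac{\phi(L+\xi_0)}{\phi(L+b)}\Big(\frac{b-\xi_0}\theta\Big)^N.\tag{A.4}$$

Integrate $q_\xi(t)$ against $u(\xi_0)\,d\xi_0\prod_{j\geqslant1}\omega_j(\xi_j)\,d\xi_j$, and divide by $\int A_0\prod_{j\geqslant1}\omega_j(\xi_j)\,d\xi_j$. The result still has the sign $s$. Because $A_j$ does not depend on $\xi_j$, it equals $\phi\star(v-u)$ with $v=\sum_{j\geqslant1}(-1)^{j+1}c_j\omega_j$ for some constants $c_j>0$. By (A.4),

$$c_j\leqslant\frac{\eta\,\theta^{-N}}{\phi(L+b)}\int|b-x|^N\phi(L+x)\,dx\leqslant\eta\,\theta^{-N}\frac{(b+L+\sqrt N)^N}{\phi(L+b)}.$$

The last step uses Minkowski's inequality and $\int|x|^N\phi(x)\,dx\leqslant N^{N/2}$. The $\omega_j$ have disjoint supports, so $\|v'\|_\infty\leqslant\eta K$. □

### A.3 From traps to local minimizers

Let $(Q,\bar\sigma)$ be a trap for $P$, with residual $R$ and sign $s$. Put $I_i=[x_i-\rho,x_i+\rho]\cap[0,\infty)$. By (T1) and (T2), every sufficiently small $\rho\in(0,\bar\sigma)$ has the following properties:

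- the intervals $I_i$ are disjoint;
- $V_s'(\cdot,\bar\sigma)>0$ on $I_0$, and $V_s''(\cdot,\bar\sigma)>0$ on $I_1,\dots,I_r$;
- on $I_0\times\dots\times I_r\times[\bar\sigma-\rho,\bar\sigma+\rho]$, the function $\sum_{i\geqslant0}p_iV_s(y_i,\zeta)$ has the unique minimizer $(x_0,\dots,x_r,\bar\sigma)$.

Fix such a $\rho$. The *box* of an allocation $k=k^{(0)}+\dots+k^{(r)}$ is the compact set of all $(\delta,\zeta)$ with $|\zeta-\bar\sigma|\leqslant\rho$ and with the first $k^{(0)}$ coordinates in $I_0$, the next $k^{(1)}$ in $I_1$, and so on. Its *centre* has $\zeta=\bar\sigma$ and all coordinates at the corresponding $x_i$.

**Lemma A.4.** *Let $T_n$ be survival functions converging uniformly to $S^Z$, and consider a sequence of allocations whose proportions converge to $(p_i)$. Let $(\delta(n),\zeta_n)$ minimize $\gamma(S_\delta,\zeta;T_n)$ over the $n$-th box. Then its distance to the centre, in the maximum norm, tends to zero. For large $n$, its coordinates in $I_0$ are zero.*

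*Proof.* Let $(Q',\zeta')$ be a subsequential limit of $(P_{\delta(n)},\zeta_n)$. Then $Q'(I_i)=p_i$ for all $i$. Comparison with the centres and dominated convergence give

$$\gamma(S_{Q'},\zeta';S^Z)\leqslant\gamma(S_Q,\bar\sigma;S^Z).$$

Let $U_i$ be distributed as $Q'$ conditioned on $I_i$. By (3.1) and its equality case,

$$\mathbb E\sum_ip_iV_s(U_i,\zeta')\leqslant\sum_ip_iV_s(x_i,\bar\sigma).$$

The third property of $\rho$ forces $Q'=Q$ and $\zeta'=\bar\sigma$.

The residuals $R_n$ at the minimizers therefore converge pointwise to $R$. Since $R$ is analytic and not identically zero, it is nonzero almost everywhere. Hence $\operatorname{sign}R_n\to s$ and $\mathbb 1(R_n=0)\to0$ almost everywhere. The braces in (A.1) thus equal $\pm V_s'(\delta_j(n),\bar\sigma)+o(1)$, uniformly in $j$.

For large $n$, a positive coordinate in $I_0$ could therefore be moved to the left with a strict decrease of the contrast. Likewise, for any fixed $\epsilon>0$, $i\geqslant1$ and large $n$, a coordinate in $I_i$ at distance at least $\epsilon$ from $x_i$ could be moved towards $x_i$ with a strict decrease. This is because $V_s'(\cdot,\bar\sigma)$ is strictly increasing on $I_i$ and vanishes at $x_i$. Both moves stay in the box, so neither situation can occur. □

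### A.4 Proofs of the main results

Dividing all lengths by $\sigma$ preserves traps and $L^1$ distances, and replaces $h$ by another strictly positive density. We may thus assume that $\sigma=1$.

**Proof of Theorem 3.3.** Let $\mathcal T$ be the set of $f\in\mathcal F_a$ with left endpoint $a$ that have a trap of some order $r'\geqslant r$ with $\bar\sigma>1$ and $x_1>a$.

*Step 1: $\mathcal T$ is dense in $\mathcal F_a$.* It suffices to approximate a continuous density $f^*$ with compact support in $[a+d,\infty)$, where $d>0$. Fix an interval $J=[b-\ell,b]$ on which $f^*$ is positive. Let $r'\to\infty$ and set

$$\tau=(r')^{-3/4},\qquad L=(r')^{2/3},\qquad p_0=e^{-(r')^2},\qquad N=4(r'+1),\qquad\bar\sigma^2=1+\tau^2.$$

Let $Q$ put mass $p_0$ at $0$, and mass $(1-p_0)/r'$ at the smallest $i/r'$-quantile of $f^*$ for $i=1,\dots,r'$. These quantiles are distinct and at least $a+d$.

The distribution functions of $Q$ and $f^*$ differ by at most $p_0+1/r'$, and $\|\phi_\tau'\|_1\leqslant1/\tau$. Hence $g=\phi_\tau\star Q$ satisfies

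$$\|g-\phi_\tau\star f^*\|_\infty\leqslant(p_0+1/r')/\tau\to0.$$

It follows that $g\to f^*$ uniformly, and in $L^1$ by Scheffé's lemma. In particular, $\min_Jg$ stays away from zero.

For large $r'$, the function under the supremum in (A.2) is decreasing on $[L,\infty)$. Its logarithm at $L$ is at most $O(r'\log r')-(r')^{4/3}/4$, so (A.2) holds. Finally,

$$\eta\leqslant p_0+\Phi(-d/\tau)\leqslant2\exp\{-d^2(r')^{3/2}/2\},\qquad\log K=O\big((r')^{4/3}\big).$$

Thus $\eta K\to0$, and Lemma A.3 gives elements of $\mathcal T$ that converge to $f^*$ in $L^1$.

*Step 2: the conclusion holds on a weak neighbourhood of each $f\in\mathcal T$.* Take the trap of $f$, and choose $\rho$ as in Section A.3 with, in addition, $2\rho<\bar\sigma-1$ and $3\rho<x_1-a$. There is $\alpha\in(0,\min_ip_i/2)$ with the following property. Whenever

$$\|T-\phi\star S_f\|_\infty<\alpha\qquad\text{and}\qquad\max_i|k^{(i)}/k-p_i|\leqslant\alpha,\tag{A.5}$$

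every minimizer of the contrast over the box is within $\rho/2$ of the centre, and its coordinates in $I_0$ are zero. Otherwise, counterexamples with $\alpha\to0$ would contradict Lemma A.4.

Define

$$\mathcal N_f=\{P:\ \|\phi\star S_P-\phi\star S_f\|_\infty<\alpha,\ \ P([0,a+\rho))>0\}.$$

This set contains $f$. It is weakly open, since weak convergence implies uniform convergence of the smoothed survival functions, and $[0,a+\rho)$ is open in $[0,\infty)$.

Let the true distribution be $P\in\mathcal N_f$. Almost surely, for large $n$, the function $T=\hat S_n^Z$ satisfies (A.5) and $D_n>\max(x_{r'},\bar\sigma)+\rho$. Choose $k^{(1)},\dots,k^{(r')}$ freely subject to $|k^{(i)}/k_n-p_i|\leqslant\alpha/r'$, and let $k^{(0)}$ be the remainder. For large $n$, this gives at least $(\alpha k_n/r')^{r'}$ allocations satisfying (A.5).

For each allocation, take a minimizer over its box and sort its coordinates. These points are distinct, because they have different numbers of coordinates in the intervals $I_i$. Every point of $\Theta_n$ within distance $\rho/2$ of such a minimizer lies in its box, which gives local minimality and (iii). We have $\zeta\geqslant\bar\sigma-\rho>1+\rho$, which gives (i). At least $p_0k_n/2$ coordinates, but not all, are zero. The others lie in $[x_1-\rho,x_{r'}+\rho]$, and $x_1-\rho>a+2\rho>\varphi_P+\rho$. This gives (ii) for a small enough $c$.

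The theorem follows with $\mathcal U_r=\bigcup_{f\in\mathcal T}\mathcal N_f$. Its intersection with $\mathcal F_a$ is open because $L^1$ convergence implies weak convergence. □

**Proof of Corollary 3.4.** The space $\mathcal F_a$ is complete. The sets $\mathcal U_r\cap\mathcal F_a$ and $\{f:\int_a^{a+1/r}f>0\}$, for $r\geqslant1$, are open and dense in it. By Baire's theorem their intersection is a dense $G_\delta$ set, and Theorem 3.3 applies to its elements for every $r$. □

**Proof of Theorem 3.5.** Put $\tau^2=\bar\sigma^2-1$ and $N=4(r+1)$, and fix $L$ satisfying (A.2). For large $x$, let $Q$ put mass $p_0=e^{-x^3}$ at $0$ and equal masses at $x,x+1,\dots,x+r-1$. In Lemma A.3 take $\ell=1$ and $b=x/\bar\sigma^2$. As $x\to\infty$,

$$\log\eta\leqslant-\frac{x^2}{2\tau^2}+O(x),\qquad\log K=\frac{x^2}{2\bar\sigma^4}+O(x),\qquad\log\min_Jg\geqslant-\frac{\tau^2x^2}{2\bar\sigma^4}+O(x).$$

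Consequently,

$$\log\frac{\eta K}{\min_Jg}\leqslant-\frac{x^2}2\Big(\frac1{\tau^2}-\frac1{\bar\sigma^2}\Big)+O(x)\to-\infty.$$

For large $x$, Lemma A.3 gives a density with left endpoint $a$ for which $(Q,\bar\sigma)$ is a trap. Apply Lemma A.4 with $T_n=\hat S_n^Z$ and allocations of $k_n$ whose proportions tend to $(p_i)$. The minimizers over the boxes approach the centres. They are therefore local minimizers of $\gamma_n$ for large $n$, and have the stated limits. □

**Proof of Proposition 4.1.** The proof of Theorem 3.3 uses the data only through the uniform convergence of the empirical survival function. This also holds for the subsample with $Y_i\geqslant y$. By (ii), $S_\delta\leqslant1-c$ on $[0,1/c)$ and $S_\delta=0$ on $[1/c,\infty)$, whereas $S_{\delta^+}=1$ on $[0,\varphi(y)+c)$. Integrating the $m$-th powers gives both inequalities. □
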